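# The Minimax Regret and the Price of Lookahead for Log-concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line density estimation against a $d$-dimensional natural exponential family with log-concave densities. The learner sees $n\ge1$ instances before play starts and may predict with any density. Neither the instances nor the best off-line parameter need be bounded. We show that the minimax regret at horizon $T$ is $\frac d2\ln\frac Tn+O(d/n)$, and that the Jeffreys mixture attains the minimax regret to within $O(d/T)$. We then determine the cost of planning only $q$ trials ahead. If $n+q\ge C\sqrt d$, then on every sequence the regret of the $q$-Last-step Minimax Algorithm differs from the minimax regret by $O(d/(n+q)+d/T)$, and the first term cannot be improved. All constants are absolute. The main tool is a Laplace approximation for these families whose logarithmic error is $O(d/n)$ at every sample size, including $n$ much smaller than $d$.

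## 1 Introduction

The minimax algorithm for on-line density estimation must know the horizon and must integrate over all remaining trials. Takimoto and Warmuth [26] proposed treating every trial as the final one, and proved logarithmic regret for one-dimensional exponential families with bounded instances. They asked for which problems this Last-step Minimax Algorithm comes close to the minimax regret. They also asked how many trials $q$ an algorithm has to look ahead to do essentially as well as the minimax algorithm.

We address both questions for exponential families with log-concave densities on $\mathbf R^d$. Examples are the Gaussians of known covariance, the Gammas of fixed shape at least one, the Wisharts on $k\times k$ matrices with a fixed number of at least $k+1$ degrees of freedom, and the exponential tilts of any convex body.

The instances are unbounded, so the game of [26] needs two changes, both standard in the Minimum Description Length (MDL) literature [4]. The learner may predict with any density, and the first $n\ge1$ instances are revealed before play starts. If either change is omitted, the regret is infinite already for Gaussians.

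Let $V$ be the minimax regret at horizon $T$. We prove that

$$V=\frac d2\ln\frac Tn+O\Big(\frac dn\Big).\tag{1}$$

Throughout the paper, $C$ and the constants in $O(\cdot)$ are absolute: they do not depend on the family, the dimension or the data. The Bayes algorithm with Jeffreys' prior, which does not use $T$, has regret $V+O(d/T)$ on every sequence.

Let $R_q$ be the regret of the $q$-Last-step Minimax Algorithm. We prove that on every sequence

$$|R_q-V|\le C\Big(\frac d{n+q}+\frac dT\Big)\qquad\text{if } n+q\ge C_1\sqrt d,\tag{2}$$

where $C_1$ is absolute. Conversely, in every dimension there is a family in which the adversary can force $R_q-V\ge d/(50(n+q))$ for all $T\ge2(n+q)$.

Thus, to come within $\epsilon\le1$ of the minimax regret over this class at all long horizons, it is necessary and sufficient that $n+q$ be of order $d/\epsilon$. The required lookahead does not grow with $T$. In particular, after $O(d/\epsilon)$ initial instances the plain Last-step Minimax Algorithm is within $\epsilon$ of optimal at all later horizons simultaneously.

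For $n+q<C_1\sqrt d$ we do not prove (2). In that range we prove a weaker bound. We also show that averaging over lookaheads between $q$ and $2q$ gives regret at most $V+O(\frac dq\ln(2+\sqrt d/q)+\frac dT)$ for every $q$.

These results rest on a new estimate for the Bayes marginal likelihood (Theorem 1). When $n\ll d$, the posterior lies far outside the region where a Taylor expansion of the log-likelihood is controlled, so we make no expansion. The second derivative in $n$ of the logarithm of a Laplace integral is a variance. We determine that variance to relative accuracy $O(1/n)$ and integrate back from $n=\infty$.

### Open Problems

1. Does (2) hold without the condition $n+q\ge C_1\sqrt d$?
2. Can the predictions with lookahead $d/\epsilon$ be computed in polynomial time?
3. What is the analogue of (2) for regression with log-concave noise?

### Earlier Regret Bounds and Laplace Approximations

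The minimax algorithm is Shtarkov's normalized maximum likelihood [23]. Rissanen [21] found its regret up to $o(1)$, and Takeuchi and Barron [25] attained that regret with modified Jeffreys mixtures. In their basic form these results fix the family, confine the best parameter to a compact set, and let $T\to\infty$. Harremoës [12] studied the asymptotic optimality of Jeffreys' prior in the conditional game.

With unrestricted predictions, the Last-step Minimax Algorithm is known as sequential normalized maximum likelihood [22]. Kotłowski and Grünwald [17] proved regret $\frac d2\ln T+O(1)$ for it under a compactness assumption, with a constant depending on the family and the compact set. Hedayati and Bartlett [13] related its exact optimality to exchangeability. Bartlett et al. [4] showed that in one dimension it is exactly optimal only for the Gaussian, Gamma and Tweedie-$3/2$ families. Bound (2) shows that approximate optimality is much more common. It is not universal: for the Bernoulli family, which is outside our class, even the Jeffreys mixture stays about $\frac12\ln2$ above the minimax regret [26].

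High-dimensional Laplace approximation goes back to Shun and McCullagh [24]. Katsevich [14] proved a Bernstein–von Mises theorem for log-concave families when $d^2\ll n$. Katsevich and Katsevich [15] expanded the logarithm of general Laplace integrals up to the threshold $d\ll n$. Theorem 1 is specific to log-concave families and gives only the leading term, but it needs no relation between $d$ and $n$. It uses recent theorems of convex geometry [5, 16, 19], which we state in Section 2.2.

## 2 On-line Density Estimation

### 2.1 The game

Let $p_0:\mathbf R^d\to[0,\infty)$ be log-concave. The instance space $\mathcal X$ is the interior of $\{p_0>0\}$. Put

$$G(\theta)=\ln\int e^{\theta\cdot x}p_0(x)\,dx,\qquad p(x|\theta)=p_0(x)e^{\theta\cdot x-G(\theta)},\qquad\Theta=\{G<\infty\}.$$

If $\mathcal X$ and $\Theta$ are nonempty, we call this a *log-concave family*.

Log-concave densities have exponential tails, so $\Theta$ is open. Hence $\nabla G$ is a diffeomorphism from $\Theta$ onto $\mathcal X$, and the dual $F(\mu)=\sup_\theta(\theta\cdot\mu-G(\theta))$ is smooth on $\mathcal X$ and steep at its boundary [3]. For $x^t=(x_1,\dots,x_t)\in\mathcal X^t$ with mean $\mu_t$, the best off-line loss is

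$$L_t^*=-\sum_{s\le t}\ln p_0(x_s)-tF(\mu_t).$$

The game starts from a given $x^n$. In trials $t=n+1,\dots,T$ the learner announces a density $P_t$ and the adversary picks $x_t\in\mathcal X$. The regret is

$$R=-\sum_{t=n+1}^T\ln P_t(x_t)-(L_T^*-L_n^*).$$

The term $L_n^*$ is fixed before play starts and only normalizes the regret. Define

$$V_N(x^t)=\ln\int e^{NF(\mu_N)-tF(\mu_t)}\prod_{s=t+1}^Np_0(x_s)\,dx_s,\qquad V_t(x^t)=0.$$

We will see that these numbers are finite. For every learner whose predictions are positive densities on $\mathcal X$,

$$\mathbf E\,e^{R}=e^{V_T(x^n)},\tag{3}$$

where the instances are drawn from the learner's own predictions. So no learner can guarantee regret below $V_T(x^n)$.

### 2.2 Facts on log-concave densities

A random vector is *isotropic* if it has mean $0$ and covariance $I$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm. Let $X$ be isotropic and log-concave in $\mathbf R^k$.

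**(F1)** For symmetric $M$, $\operatorname{Var}(X^\top MX)\le8\|M\|^2$ (Letwin [19, Theorem 1.2]).

**(F2)** The density of $X$ is at most $C_S^k$, where $C_S\ge1$ is absolute (the slicing theorem of Klartag and Lehec [16]).

**(F3)** For locally Lipschitz $\varphi$, $\operatorname{Var}\varphi(X)\le C\,\mathbf E|\nabla\varphi(X)|^2$ (the Kannan–Lovász–Simonovits inequality [5, Theorem 1.1], proved using a criterion of Song and Zhang; see also [2]). Consequently, for an absolute $c>0$, every $1$-Lipschitz $\varphi$ has $\mathbf Ee^{c|\varphi-\mathbf E\varphi|}\le C$ [11].

We also use three classical inequalities.

- *Brascamp–Lieb* [8]. For a density proportional to $e^{-W}$ on an open convex set, with $W''\succ0$, we have $\operatorname{Var}\varphi\le\mathbf E\,\nabla\varphi^\top(W'')^{-1}\nabla\varphi$.
- *Prékopa–Leindler* (see [8]). If $0<s<1$ and nonnegative functions satisfy $h((1-s)x+sy)\ge h_0(x)^{1-s}h_1(y)^s$ for all $x,y$, then $\int h\ge(\int h_0)^{1-s}(\int h_1)^s$.
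- *Functional Santaló* [1]. If $e^{-U}$ is a probability density on $\mathbf R^d$ with mean $0$, then the Legendre transform $U^*$ satisfies $\int e^{-U^*}\le(2\pi)^d$.

## 3 The $q$-Last-step Minimax Algorithm

### 3.1 Finite lookahead

The minimax algorithm for horizon $N$ predicts in trial $t$ with

$$P_t(x_t)=p_0(x_t)\exp\big(tF(\mu_t)-(t-1)F(\mu_{t-1})+V_N(x^t)-V_N(x^{t-1})\big).\tag{4}$$

This trial adds $V_N(x^{t-1})-V_N(x^t)$ to the regret. For $N=T$ the total is $V_T(x^n)$ on every sequence, so $V_T(x^n)$ is the minimax regret.

The *$q$-Last-step Minimax Algorithm* uses (4) with $N=t+q-1$. For $q=1$, the logarithm of its normalizing constant is

$$\delta_t(\mu)=\ln\int p_0(x)\exp\Big(tF\Big(\frac{(t-1)\mu+x}t\Big)-(t-1)F(\mu)\Big)dx,\tag{5}$$

evaluated at $\mu=\mu_{t-1}$.

### 3.2 The Jeffreys mixture

Let $u(\theta)=\frac12\ln\det G''(\theta)$, so that $e^{u(\theta)}d\theta$ is Jeffreys' prior. For real $n\ge1$ define the remainder $r_n(\mu)$ by

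$$J_n(\mu):=\int_\Theta e^{u(\theta)-n(G(\theta)-\theta\cdot\mu+F(\mu))}\,d\theta=\Big(\frac{2\pi}n\Big)^{d/2}e^{r_n(\mu)}.$$

The marginal likelihood of $x^t$ is $e^{-L_t^*}J_t(\mu_t)$. So the Bayes algorithm with this prior has regret

$$R_\infty=\frac d2\ln\frac Tn+r_n(\mu_n)-r_T(\mu_T).\tag{6}$$

Equation (14) below shows that this algorithm is the limit of the $q$-Last-step Minimax Algorithm as $q\to\infty$.

### 3.3 Analysis of the regret

Summing the contributions of the trials and shifting an index gives

$$R_q=V_{n+q-1}(x^n)-V_{T+q-1}(x^T)+\sum_{t=n}^{T-1}\big(V_{t+q}(x^t)-V_{t+q-1}(x^t)\big).\tag{7}$$

Integrating first over $x_N$ in the definition of $V_N$ shows that, for $N>t$,

$$\inf_\mu\delta_N(\mu)\le V_N(x^t)-V_{N-1}(x^t)\le\sup_\mu\delta_N(\mu).\tag{8}$$

It remains to estimate $r_n(\mu)$ and $\delta_t(\mu)$. Neither changes if we replace $p_0$ by a member of the family or apply an invertible affine map to the instances. For a fixed $\mu$ we may therefore assume *standard position*: $\mu=0$, and $p_0$ is the density of an isotropic vector $X$. Then $G$ and $F$ both have value $0$, gradient $0$ and Hessian $I$ at the origin, and $u(0)=0$.

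## 4 Laplace Approximation with a Log-concave Family

**Theorem 1.** *For every log-concave family, every $\mu\in\mathcal X$ and every real $n\ge1$,*

$$|r_n(\mu)|\le Cd/n.$$

We work in standard position. Sections 4.1 and 4.2 treat the flat prior. Sections 4.3 and 4.4 pass to Jeffreys' prior.

### 4.1 Derivatives of the cumulant function

Bubeck and Eldan [10] showed that $G$ is self-concordant. Part (a) of the next lemma is the strong self-concordance of [18], with the constant from [19].

**Lemma 1.** *Fix $\theta\in\Theta$ and choose linear coordinates with $G''(\theta)=I$. Then at $\theta$:*

*(a) $\|G'''[w,\cdot,\cdot]\|^2\le8|w|^2$ for all $w$;*

*(b) $|\nabla u|^2\le2d$;*

*(c) $|\operatorname{div}((G'')^{-1}\nabla u)|\le9d$.*

*Proof.* Let $Y$ be a centered draw from $p(\cdot|\theta)$. It is isotropic and log-concave. Put $M=G'''[w,\cdot,\cdot]=\mathbf E(w\cdot Y)YY^\top$. By (F1),

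$$\|M\|^2=\operatorname{Cov}(w\cdot Y,\;Y^\top MY)\le\sqrt8\,|w|\,\|M\|.$$

This gives (a). Since $w\cdot\nabla u=\frac12\operatorname{tr}M$, it also gives (b).

The divergence in (c) equals $\Delta u-2|\nabla u|^2$, and $2\Delta u=\sum_{i,j}G_{iijj}-\|G'''\|^2$. Here $\sum_{i,j}G_{iijj}=\operatorname{Var}|Y|^2-2d\in[-2d,6d]$ and $\|G'''\|^2\le8d$. This gives (c). ∎

### 4.2 The flat prior

The sublevel sets of $G$ are compact subsets of $\Theta$, and $Z_n=\int e^{-nG}d\theta$ is finite for all $n>0$. Put $W=nG$. In this subsection and in Section 4.4, expectations refer to the density $e^{-W}/Z_n$.

**Lemma 2.** *For $n>8$,*

$$\operatorname{Var}W=\frac d2+O\Big(\frac dn\Big),\qquad\operatorname{Cov}(u,W)=O\Big(\frac dn\Big).$$

*Proof.* For a smooth vector field $w$, write $\mathcal Aw=\nabla W\cdot w-\operatorname{div}w$. For smooth $\varphi$,

$$\mathbf E[\varphi\,\mathcal Aw]=\mathbf E[w\cdot\nabla\varphi],\tag{9}$$

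provided that $\varphi\,\nabla W\cdot w$, $\varphi\operatorname{div}w$ and $w\cdot\nabla\varphi$ are integrable. To see this, take a smooth nonincreasing cutoff $\chi$ that equals $1$ near $0$ and vanishes beyond $1$. Apply the divergence theorem to $\chi(W/K)e^{-W}\varphi w$ and let $K\to\infty$.

We apply (9) mainly to the Newton field $v=(W'')^{-1}\nabla W$. Put

$$\lambda^2=v\cdot\nabla W,\qquad a=v\cdot\nabla u,\qquad B=(W'')^{-1}W'''[v,\cdot,\cdot].$$

The Jacobian of $v$ is $Dv=I-B$, and $\operatorname{tr}B=2a$. Hence

$$f:=\mathcal Av=\lambda^2-d+2a.$$

Lemma 1 gives

$$0\le\operatorname{tr}B^2\le\frac{8\lambda^2}n,\qquad\nabla u^\top(W'')^{-1}\nabla u\le\frac{2d}n,\qquad|\operatorname{div}((W'')^{-1}\nabla u)|\le\frac{9d}n.\tag{10}$$

We will also use $y=\theta\cdot\nabla W$ and $\rho^2=\theta^\top W''\theta$.

*Step 1: integrability.* In this step only, constants may depend on $d$ and on the exponent $k$.

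The variable $W$ has all moments, since $Z_{n/2}<\infty$. Brascamp–Lieb, applied to truncations of $u$, gives $u\in L^2$ and $\operatorname{Var}u\le2d/n$.

Since $v\cdot\nabla\lambda^2=2\lambda^2-W'''[v,v,v]$, we have $|\operatorname{div}(\lambda^{2k}v)|\le\text{const}\cdot(1+\lambda^{2k+1})$ for integers $k\ge0$. Apply the divergence theorem to $\chi(W/K)e^{-W}\lambda^{2k}v$. As $\chi'\le0$,

$$\mathbf E[\chi(W/K)\lambda^{2k+2}]\le\text{const}\cdot\mathbf E[\chi(W/K)(1+\lambda^{2k+1})].$$

The left side is therefore bounded uniformly in $K$, so $\lambda$ has all moments.

Next let $\phi(s)=G(s\theta)$ for $\theta\ne0$, and let $\sigma^2=\phi''(1)$. By Lemma 1(a), $(\phi'')^{-1/2}$ is $\sqrt2$-Lipschitz. Thus

$$G(\theta)=\int_0^1s\,\phi''(1-s)\,ds\ge\int_0^1\frac{s\sigma^2\,ds}{(1+\sqrt2s\sigma)^2}\ge\frac{\ln\sigma-1}2.$$

So $\rho^4\le n^2e^{8G+4}$, which is integrable for $n>8$. Since $|y|\le\lambda\rho$, also $y\in L^2$.

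Finally, (F1) bounds the fourth derivatives of $G$ in the coordinates of Lemma 1. Hence $v\cdot\nabla f$, $\nabla W\cdot(Dv)v$ and $\operatorname{div}((Dv)v)$ are bounded by polynomials in $\lambda$. This justifies every use of (9) below.

*Step 2: moments involving $f$.* By (9) and (10),

$$\mathbf Ea=\mathbf E\operatorname{div}((W'')^{-1}\nabla u)=O(d/n).$$

Taking $w=v$ and $\varphi=1,W,u$ in (9) gives $\mathbf Ef=0$ and

$$\mathbf E\lambda^2=d+O(d/n),\qquad\operatorname{Cov}(W,f)=\mathbf E\lambda^2,\qquad\operatorname{Cov}(u,f)=\mathbf Ea.$$

Direct differentiation gives the Bochner identity

$$v\cdot\nabla f=v^\top W''v+\operatorname{tr}\big((Dv)^2\big)+\mathcal A((Dv)v).$$

Therefore

$$\mathbf Ef^2=\mathbf E[v\cdot\nabla f]=\mathbf E[\lambda^2+d-4a+\operatorname{tr}B^2]=2d+O(d/n).$$

Combining these estimates,

$$0\le\operatorname{Var}(W-f/2)=\operatorname{Var}W-\frac d2+O(d/n).\tag{11}$$

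*Step 3: an upper bound on $\operatorname{Var}W$.* The bound in this step is a case of the dimensional Brascamp–Lieb inequality [7]. We derive it directly because $\Theta$ may have a boundary. With $w=\theta$, equation (9) gives

$$\mathbf Ey=d,\qquad\operatorname{Cov}(W,y)=d,\qquad\operatorname{Var}y=d+\mathbf E\rho^2.$$

The gradient of $W-y/2$ is $\frac12(\nabla W-W''\theta)$. So Brascamp–Lieb yields

$$\operatorname{Var}W-d+\tfrac14(d+\mathbf E\rho^2)\le\tfrac14(\mathbf E\lambda^2-2d+\mathbf E\rho^2).$$

That is, $\operatorname{Var}W\le\frac14(d+\mathbf E\lambda^2)=\frac d2+O(d/n)$.

Together with (11), this proves the first claim. It also shows that $\operatorname{Var}(W-f/2)=O(d/n)$. By Cauchy–Schwarz and $\operatorname{Var}u\le2d/n$,

$$\operatorname{Cov}(u,W)=\tfrac12\mathbf Ea+\operatorname{Cov}(u,W-f/2)=O(d/n).\qquad∎$$

**Lemma 3.** *For $n>8$, we have $\ln Z_n=\frac d2\ln\frac{2\pi}n+O(d/n)$ and $\mathbf Eu=O(d/n)$.*

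*Proof.* Differentiating in $n$ and using Lemma 2,

$$\partial_n\mathbf EG=-\frac{\operatorname{Var}W}{n^2}=-\frac d{2n^2}+O\Big(\frac d{n^3}\Big),\qquad\partial_n\mathbf Eu=-\frac{\operatorname{Cov}(u,W)}n=O\Big(\frac d{n^2}\Big).$$

For the fixed family, the classical Laplace method shows that $\mathbf EG$, $\mathbf Eu$ and $\ln Z_n-\frac d2\ln\frac{2\pi}n$ tend to $0$ as $n\to\infty$. No rate is needed here.

Integrating from $n$ to $\infty$ gives $\mathbf Eu=O(d/n)$ and $\mathbf EG=\frac d{2n}+O(d/n^2)$. Since $\partial_n\ln Z_n=-\mathbf EG$, one more integration finishes the proof. ∎

### 4.3 Variation of Jeffreys' prior

Lemma 1(b) controls $u$ only locally. We need to control it in terms of relative entropy, however large. The next lemma uses Gaussian tilts, which Brazitikos and Milman [9] also use to derive small-ball estimates from thin-shell bounds.

**Lemma 4.** *Let $Y$ be symmetric, isotropic and log-concave in $\mathbf R^k$, and let $s_0=e^{-8}/2$. For $0\le s\le s_0$,*

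$$\ln\mathbf Ee^{-s|Y|^2}\le-sk+Cs^2k.$$

*Proof.* Reweight the law of $Y$ by $e^{-s|Y|^2}$. The new law is centered and log-concave. By Brascamp–Lieb its covariance $A=A_s$ satisfies $A\preceq I/(2s)$. Under this law, (F1) reads

$$\operatorname{Var}_s(Y^\top MY)\le8\|A^{1/2}MA^{1/2}\|^2.$$

Put $\alpha=\|A\|$, $\beta=\|\ln A\|$ and $\alpha^*=\max_{[0,s_0]}\alpha$. Since $\partial_sA=-\operatorname{Cov}_s(YY^\top,|Y|^2)$,

$$\partial_s\beta^2=-2\operatorname{Cov}_s\big(Y^\top A^{-1}(\ln A)Y,\ |Y|^2\big)\le16\alpha\beta.$$

As $\beta(0)=0$, we get $\beta(s)\le8s\alpha^*$.

The function $z/\ln z$ increases for $z\ge e$. Treating eigenvalues below and above $e$ separately,

$$\alpha(s)\le e\sqrt k+\frac{\beta(s)}{2s\ln(1/(2s))}\le e\sqrt k+\frac{\alpha^*}2.$$

Thus $\alpha^*\le2e\sqrt k$. The function $\ln\mathbf Ee^{-s|Y|^2}$ has value $0$ and slope $-k$ at $s=0$. Its second derivative is $\operatorname{Var}_s|Y|^2\le8\alpha^2\le32e^2k$. ∎

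**Lemma 5.** *For $\theta,\zeta\in\Theta$, let $D=G(\zeta)-G(\theta)-\nabla G(\theta)\cdot(\zeta-\theta)$. Then*

$$u(\zeta)-u(\theta)\le C\sqrt{dD}+2D.$$

*Proof.* Let $P=p(\cdot|\theta)$ and $Q=p(\cdot|\zeta)$, so that $D=\mathrm{KL}(P\|Q)$. Choose coordinates in which $Q$ is isotropic, and let $\sigma_j$ be the eigenvalues of the covariance of $P$. Then

$$u(\zeta)-u(\theta)=\tfrac12\sum_j\ln(1/\sigma_j).$$

Eigenvalues $\sigma_j\ge1$ may be dropped. Split the others at $\sigma_0=(2\pi eC_S^2)^{-2}$.

First project onto the span of the $k$ eigenvectors with $\sigma_j<\sigma_0$. The marginal of $Q$ has density at most $C_S^k$, by (F2). The marginal of $P$ has entropy at most $\frac12\sum\ln(2\pi e\sigma_j)$. Projection does not increase relative entropy, so

$$D\ge\frac12\sum_{\sigma_j<\sigma_0}\ln\frac1{2\pi eC_S^2\sigma_j}\ge\frac14\sum_{\sigma_j<\sigma_0}\ln\frac1{\sigma_j}.$$

These eigenvalues contribute at most $2D$.

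Now consider the $k$ eigenvectors with $\sigma_0\le\sigma_j<1$. Let $Y$ be the projection of $(X_1-X_2)/\sqrt2$ onto their span. When $(X_1,X_2)\sim Q\otimes Q$, the vector $Y$ satisfies the hypotheses of Lemma 4. Under $P\otimes P$ we have $\mathbf E|Y|^2=\sum\sigma_j$, summed over these eigenvalues. The relative entropy between the two laws of $Y$ is at most $2D$. The variational formula for relative entropy gives

$$-s\sum\sigma_j\le2D-sk+Cs^2k\qquad(0<s\le s_0).$$

Hence $\sum(1-\sigma_j)\le2D/s+Csk$. If we take $C\ge1/s_0$, this holds trivially for $s>s_0$ as well. Optimizing over $s$ gives $\sum(1-\sigma_j)\le C\sqrt{dD}$. Finally, $\ln(1/\sigma_j)\le(1-\sigma_j)/\sigma_0$. ∎

### 4.4 Proof of Theorem 1

Let $n\ge9$. We have $J_n=Z_n\mathbf Ee^u$, and Jensen's inequality gives $\ln\mathbf Ee^u\ge\mathbf Eu$. By Lemma 3 it suffices to prove

$$\ln\mathbf Ee^u\le\mathbf Eu+Cd/n.\tag{12}$$

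We use the Prékopa–Leindler argument of Bobkov and Ledoux [6]. Since $C\sqrt{dD}+2D\le nD+O(d/n)$, Lemma 5 gives

$$u(\zeta)-\big[W(\zeta)-W(\theta)-\nabla W(\theta)\cdot(\zeta-\theta)\big]\le u(\theta)+Cd/n.\tag{13}$$

Fix a compact $K\subset\Theta$ of positive volume. For $0<s<1$ put

$$b_s(\theta)=\max_{\zeta\in K}\Big[u(\zeta)+\frac{W((1-s)\theta+s\zeta)-(1-s)W(\theta)-sW(\zeta)}s\Big].$$

Apply Prékopa–Leindler with $h=e^{-W}$, $h_0=e^{-W-sb_s/(1-s)}$ and $h_1=e^{u-W}1_K$. It gives

$$\big(\mathbf Ee^{-sb_s/(1-s)}\big)^{1-s}\big(\mathbf E[e^u1_K]\big)^s\le1.$$

By Jensen's inequality, $\ln\mathbf E[e^u1_K]\le\mathbf Eb_s$.

Since $W$ is convex, $b_s\le\max_Ku$, and $b_s$ decreases as $s\downarrow0$. By Dini's theorem its limit is the maximum over $K$ of the left side of (13). Monotone convergence, first in $s$ and then as $K\uparrow\Theta$, proves (12).

For $1\le n\le9$ we have $J_9\le J_n\le J_1$, so it remains to show that $J_1\le C^d$. Write $p_0=e^{-U}$. The supremum of $p(\cdot|\theta)$ is $e^{U^*(\theta)-G(\theta)}$, and by (F2) it is at most $C_S^de^{-u(\theta)}$. Hence $e^{u-G}\le C_S^de^{-U^*}$. The functional Santaló inequality gives $J_1\le(2\pi C_S)^d$. ∎

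## 5 Density Estimation with a Log-concave Family

**Theorem 2.** *For every log-concave family, all $T\ge n\ge1$ and every $x^T\in\mathcal X^T$,*

$$V_T(x^n)=\frac d2\ln\frac Tn+O\Big(\frac dn\Big),\qquad R_\infty=V_T(x^n)+O\Big(\frac dT\Big).$$

*Proof.* Apply (3) to the Jeffreys mixture. By (6) and Theorem 1,

$$V_N(x^t)=\frac d2\ln\frac Nt+r_t(\mu_t)+O\Big(\frac dN\Big)\qquad(N\ge t\ge1).\tag{14}$$

Both claims follow from (14), (6) and Theorem 1. ∎

In particular $\delta_t(\mu)=O(d/t)$ for all $t\ge2$. We now sharpen this. The proof uses the rough bound at sample sizes down to order $\sqrt d$.

**Lemma 6.** *There is an absolute constant $C_1$ such that, for all integers $t\ge C_1\sqrt d$ and all $\mu\in\mathcal X$,*

$$\delta_t(\mu)=\frac d{2t}+O\Big(\frac d{t^2}\Big).$$

*Proof.* In standard position, $\delta_t=\ln\mathbf Ee^{g_t(X)}$ with $g_t(x)=tF(x/t)$. In this proof expectations refer to $X$.

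Since $F''=(G'')^{-1}\circ\nabla F$, the function $F$ also satisfies Lemma 1(a). Integrating that bound along rays shows that $F''$ stays bounded on segments of length $1/4$ from the origin. By steepness, the ball $|y|\le1/4$ lies in $\mathcal X$, and on it $\|F''(y)-I\|\le C|y|$.

Take $\eta\le1/8$ and a smooth cutoff $0\le\chi\le1$ that equals $1$ on $|y|\le\eta$ and $0$ on $|y|\ge2\eta$, obtained by rescaling a fixed radial profile. Put

$$\tilde F=\chi F,\qquad\tilde g(x)=t\tilde F(x/t).$$

Then $0\le\tilde g\le g_t$ and $|\nabla\tilde g(x)|\le C\min(|x|/t,\eta)$, with $C$ independent of $\eta$. Fix an absolute $\eta$ so small that $F''\succeq I/2$ on $|y|\le\eta$, and that (F3) gives $\mathbf Ee^{2|\tilde g-\mathbf E\tilde g|}\le C$. Take $C_1\ge2/\eta$. By (F1) and Chebyshev's inequality,

$$\Pr(|X|>\eta t)\le Cd/t^4\le C/t^2.$$

*Step 1: the mean of $\tilde g$.* Let $H(y)=\tilde F(y)-|y|^2/2$. We have $\|H''(y)\|\le C|y|$ for $|y|\le\eta$, and $\|H''\|\le C\sqrt d$ everywhere. So $\mathbf E\|H''(sX/t)\|^2\le Cd/t^2$ for $0\le s\le1$.

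For a vector field $w$, Cauchy–Schwarz and (F3), applied to each coordinate, give

$$|\mathbf E\,X\cdot w(X)|\le C\sqrt d\,(\mathbf E\|Dw\|^2)^{1/2}.$$

Taking $w(x)=\nabla H(sx/t)$, we obtain

$$\mathbf E\tilde g-\frac d{2t}=\int_0^1\mathbf E\,X\cdot\nabla H(sX/t)\,ds=O(d/t^2).$$

*Step 2: the fluctuation of $\tilde g$.* Let $S=\tilde g-\mathbf E\tilde g$. Applying (F3) to $S$ and to $S^2$ gives

$$\mathbf ES^4\le C\,\mathbf E|\nabla\tilde g|^4\le Cd^2/t^4.$$

From $e^S\le1+S+S^2e^{|S|}$ and Cauchy–Schwarz we get $0\le\ln\mathbf Ee^S\le Cd/t^2$. Hence $\ln\mathbf Ee^{\tilde g}=\frac d{2t}+O(d/t^2)$.

*Step 3: distant instances.* Let $x\in\mathcal X$ with $|x|>\eta t$, and put $\theta=\nabla F(x/t)$. The function

$$G(\nabla F(y))=y\cdot\nabla F(y)-F(y)$$

increases along rays and is at least $\eta^2/4$ at $|y|=\eta$. So $G(\theta)\ge\eta^2/4$. With $m=\lceil t/2\rceil$,

$$g_m(x)\ge\theta\cdot x-mG(\theta)=g_t(x)+(t-m)G(\theta)\ge g_t(x)+\eta^2t/12.$$

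Theorem 2 gives $\delta_m\le Cd/t$. If $C_1$ is large enough, it follows that

$$0\le\mathbf Ee^{g_t}-\mathbf Ee^{\tilde g}\le\mathbf E\big[e^{g_t};\,|X|>\eta t\big]\le e^{Cd/t-\eta^2t/12}\le e^{-\eta^2t/24}\le C/t^2.$$

Since $\mathbf Ee^{\tilde g}\ge1$, the lemma follows. ∎

**Theorem 3.** *Consider any log-concave family, integers $T>n\ge1$ and $q\ge1$, and any $x^T\in\mathcal X^T$. Write $V=V_T(x^n)$.*

*(a) If $n+q\ge C_1\sqrt d$, then*

$$|R_q-V|\le C\Big(\frac d{n+q}+\frac dT\Big).$$

*(b) If $n+q<C_1\sqrt d$, then $|R_q-V|\le Cd\ln\big(2+\frac{\sqrt d}{n+q}\big)$.*

*(c) For all $n$ and $q$, the algorithm that averages the predictions with lookaheads $q+1,\dots,2q$ has regret at most*

$$V+C\Big(\frac dq\ln\Big(2+\frac{\sqrt d}q\Big)+\frac dT\Big).$$

*Proof.* For $N>t$ put

$$e_N(x^t)=V_N(x^t)-V_{N-1}(x^t)-\frac d2\ln\frac N{N-1}.$$

Subtract $V$ from (7), and apply (14) to $V_{n+q-1}(x^n)$, $V_{T+q-1}(x^T)$ and $V$. The logarithms cancel, and so do the two copies of $r_n(\mu_n)$. Since $r_T=O(d/T)$, what remains is

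$$R_q-V=\sum_{t=n}^{T-1}e_{t+q}(x^t)+O\Big(\frac d{n+q}+\frac dT\Big).\tag{15}$$

By (8) and Lemma 6, $e_N=O(d/N^2)$ for $N\ge C_1\sqrt d$. By (14), $e_N=O(d/N)$ for all $N$. Summing over $N\ge n+q$ gives (a) and (b).

Part (c) uses averaging over horizons, as in [20]. By concavity of the logarithm, the averaged algorithm has regret at most $\frac1q\sum_{j=q+1}^{2q}R_j$. For fixed $t$ the errors telescope in $j$, so (14) gives

$$\frac1q\sum_{j=q+1}^{2q}e_{t+j}(x^t)=O\Big(\frac d{q(t+q)}\Big).$$

Average (15) over $j$. Use this last estimate for $t<C_1\sqrt d$, and use $e_{t+j}=O(d/(t+q)^2)$ for larger $t$. Summing over $t$ gives (c). ∎

Part (a) is two-sided and holds on every sequence. It therefore also compares the algorithms themselves. The joint densities that the $q$-Last-step Minimax Algorithm and the minimax algorithm assign to any continuation of $x^n$ agree within a factor $\exp O(d/(n+q)+d/T)$.

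### 5.1 Density estimation with Gaussians and exponentials

For the Gaussians of unit variance and for the exponential distributions, (5) does not depend on $\mu$. Its values are, respectively,

$$\delta_t^-=\frac12\ln\frac t{t-1},\qquad\delta_t^+=t\ln\frac t{t-1}-1.$$

With $z=1/(2t-1)$,

$$\delta_t^+-\delta_t^-=\frac1{2z}\ln\frac{1+z}{1-z}-1\ge\frac{z^2}3\ge\frac1{12t^2}.\tag{16}$$

For a product of families, the predictions (4) factorize and the regrets add. So the minimax regret for $d$ Gaussians is exactly $\frac d2\ln\frac Tn$. For $d$ exponentials and $T\ge2n$ it is larger by at least $d/(48n)$. The remainder in (1) is therefore of the best possible order.

### 5.2 Density estimation with a family that joins the two

Lookahead is useless in each of these two families. It matters when the adversary can move from one to the other.

**Theorem 4.** *Let $p_0(x)=\prod_{i=1}^d\exp(-\frac12\min(x_i,0)^2)$. For all $n,q\ge1$ and $T\ge2(n+q)$ there is a sequence $x^T$ with*

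$$R_q-V_T(x^n)\ge\frac d{50(n+q)}.$$

*Proof.* By additivity we may take $d=1$. Then $\mathcal X=\mathbf R$, $\Theta=(-\infty,0)$, and

$$e^{G(\theta)}=\frac1{|\theta|}+e^{\theta^2/2}\int_{-\infty}^{|\theta|}e^{-z^2/2}dz.$$

Consequently

$$F(\mu)=\frac{\mu^2}2-\ln\sqrt{2\pi}+o(1)\quad(\mu\to-\infty),\qquad F(\mu)=-1-\ln\mu+o(1)\quad(\mu\to+\infty).$$

In particular, $e^{F(y)}\le Ce^{y^2/2}$ for $y\le0$, and $e^{F(y)}\le C/(1+y)$ for $y\ge0$.

Fix $t\ge2$ and consider the integral in (5). In the following limits, constants may depend on $t$.

Let $\mu\to-\infty$. The range $x\ge0$ contributes $O(|\mu|e^{-(t-1)\mu^2/(2t)})$, which tends to $0$. On $x<0$ put $x=\mu+z$. The integrand converges to $(2\pi)^{-1/2}e^{-(1-1/t)z^2/2}$ and is dominated by a multiple of that function.

Let $\mu\to+\infty$. The range $-\mu/2\le x<0$ contributes $O(1/\mu)$. On $x<-\mu/2$ the integrand is $O(\mu^{t-1}e^{-x^2/4})$, so this range is also negligible. On $x\ge0$ put $x=\mu z$. The integrand in $z$ converges to $e^{-1}t^t(t-1+z)^{-t}$ and is dominated by a multiple of that function.

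Thus $\delta_t(\mu)\to\delta_t^\pm$ as $\mu\to\pm\infty$. Moreover, if $x_t$ is drawn from the last-step prediction, the new mean tends to $\pm\infty$ in probability. For such a draw,

$$e^{V_N(x^{t-1})}=e^{\delta_t(\mu_{t-1})}\,\mathbf Ee^{V_N(x^t)},$$

and $V_N$ is bounded by Theorem 2. Backward induction on $t$ gives

$$V_N(x^t)\to\sum_{s=t+1}^N\delta_s^\pm\qquad\text{as }\mu_t\to\pm\infty.$$

Choose the instances so that $\mu_n=-\ell$ and $\mu_t=\ell$ for all $t>n$, and let $\ell\to\infty$. The contribution of trial $n+1$ to $R_q$ tends to

$$\sum_{s=n+1}^{n+q}\delta_s^--\sum_{s=n+2}^{n+q}\delta_s^+.$$

The contribution of each later trial $t$ tends to $\delta_t^+$. The minimax regret tends to $\sum_{s=n+1}^T\delta_s^-$. By (16),

$$R_q-V_T(x^n)\to\sum_{s=n+q+1}^T(\delta_s^+-\delta_s^-)\ge\frac1{48(n+q)}.$$

A sufficiently large $\ell$ proves the theorem. ∎
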